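# A short proof of the local limit theorem for conditional marginal regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The conditional adaptive resampling test of Tang, Wang and Barut rests on the nonregular limiting distribution of a selected $t$-statistic under local alternatives, with the number of covariates fixed. This note derives that distribution from one least squares identity, which serves the zero and nonzero signal cases alike. The proof uses only the law of large numbers, the ordinary central limit theorem and the continuous mapping theorem. It applies under the original assumptions whenever the stated limit is well defined. An example shows that this proviso cannot be dropped, because the maximizing index in the limit need not be unique. With centred resampled scores, the same identity gives consistency of the adaptive bootstrap for the maximum-type and hybrid statistics.

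*Some key words*: Adaptive resampling; Conditional marginal regression; Local alternative; Nonregular limit; Partial covariance.

## 1. INTRODUCTION

A common way to ask whether covariates $X$ add anything to a regression of $Y$ on $Z$ is to add them one at a time and keep the one that helps most. The $t$-statistic of the winner is not asymptotically normal when the signal is zero or of order $n^{-1/2}$, because the identity of the winner remains random. Tang et al. (2018, Theorem 1) found its limiting distribution in fixed dimension and built a bootstrap test on the result.

The closest earlier work is McKeague & Qian (2015), who treated the unstudentized slope without conditioning variables. The local model, the continuous mapping treatment of the selected index and the thresholded bootstrap for this problem all come from their paper. Zhang & Laber (2015) proposed a studentized version. Hill (2026) avoids the selected index by working with a maximum of absolute values, which permits growing dimension under stronger moment conditions but concerns a different statistic from the signed, centred one studied here.

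The proof in this note analyses all the marginal fits before selecting any of them, and centres each at its own population coefficient under the local model. This brings three economies. First, one expansion covers both cases of the theorem. The separate zero-signal representation and the process indexed by the local parameter in Tang et al. (2018, § 2·3) are not needed. Second, the local parameter enters that expansion only through the sample partial covariance of two fixed orthogonal variables, so the law of large numbers removes it. No triangular-array or contiguity argument arises. Third, the estimated covariance matrices are never expanded, since their consistency suffices. The bootstrap expansion then follows by writing the same identity twice and subtracting.

The tools are classical. Partial regression is due to Frisch & Waugh (1933) and Lovell (1963), and the product form of its remainder is familiar from Robinson (1988). Centring a misspecified regression at its population projection follows White (1980); see also Kuchibhotla et al. (2018) and, for marginal screening, Kuchibhotla (2018, § 7.2). Simply quoting the usual normal limit for the whole coefficient vector would not give the full theorem, because it needs $Z$ times the error to have finite variance, which is not assumed. I have not had access to the supplement containing the proofs of Tang et al. (2018), so comparisons with that paper refer to its main text. None of its results is used.

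Section 2 states the results, and the Appendix proves them. The proof of the main theorem is § A·1.

## 2. LIMIT THEORY FOR THE SELECTED STATISTIC

### 2·1. *The marginal fits*

Let $(Z_i,X_i,\varepsilon_i)$ $(i=1,2,\ldots)$ be independent copies of $(Z,X,\varepsilon)$, where $Z\in\mathbb R^q$ and $X\in\mathbb R^d$. At sample size $n$ the response is

$$
Y=\alpha_0+Z^{\mathrm T}\alpha+X^{\mathrm T}\beta_n+\varepsilon,\qquad \beta_n=\beta+n^{-1/2}b. \tag{1}
$$

Put

$$
U=X-\operatorname{cov}(X,Z)\operatorname{cov}(Z)^{-1}Z,\qquad v_j=E(U_j^2),\qquad C_j=\operatorname{cov}(X,U_j)=E(UU_j).
$$

In Tang et al. (2018), $\beta$, $b$, $U_j$ and $v_j$ are written $\beta_{X,0}$, $b_0$, $\tilde X_{j|Z}$ and $V_{j|Z}$.

*Assumption* 1. The dimensions $q$ and $d$ are fixed, the covariates are centred and have finite fourth moments, $\operatorname{cov}(Z)$ is nonsingular, and every $v_j$ is positive.

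*Assumption* 2. The error satisfies $E(\varepsilon)=0$, $E(\varepsilon^2)<\infty$, $E(\varepsilon Z)=0$ and $E(\varepsilon X)=0$.

Both follow from the original assumptions. The further original requirement that $|\operatorname{corr}(X_j,X_l)|<1$ for $j\ne l$ will not be needed.

For $a\in\mathbb R^d$, define

$$
\theta_j(a)=C_j^{\mathrm T}a/v_j,\qquad R_j=U-U_jC_j/v_j,\qquad e_j=\varepsilon+R_j^{\mathrm T}\beta .
$$

With $\theta_{jn}=\theta_j(\beta_n)$, model (1) becomes

$$
Y=(\text{an affine function of }Z)+\theta_{jn}U_j+e_j+n^{-1/2}R_j^{\mathrm T}b. \tag{2}
$$

Let $A=(1,Z^{\mathrm T})^{\mathrm T}$. By construction $U$ is orthogonal to $A$, while $R_j$ and $e_j$ are orthogonal to both $A$ and $U_j$. Hence $\theta_{jn}$ is the coefficient of $X_j$ in the population regression of $Y$ on $(A,X_j)$.

Let $\bar k(a)=\arg\max_j v_j\theta_j(a)^2$. This criterion equals $\operatorname{corr}^2(U_j,X^{\mathrm T}a)\operatorname{var}(X^{\mathrm T}a)$, so the definition agrees with the original one in terms of correlations. The most predictive index is $k_n=\bar k(\beta_n)$, and the target is $\theta_n=\theta_{k_n}(\beta_n)$.

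Write $\mathbb P_n$ for the sample average. The sample partial covariance given $Z$ is

$$
[f,g]=\mathbb P_n(fg)-\mathbb P_n(fA^{\mathrm T})\{\mathbb P_n(AA^{\mathrm T})\}^{-1}\mathbb P_n(Ag). \tag{3}
$$

It is the average product of the residuals of $f$ and $g$ after regression on $A$. It is therefore bilinear, and unchanged when an affine function of $Z$ is added to either argument. Regressing the residual of $Y$ on that of $X_j$ gives the usual least squares quantities for the $j$th fit:

$$
\hat v_j=[X_j,X_j]=[U_j,U_j],\qquad
\hat\theta_j=\frac{[U_j,Y]}{\hat v_j},\qquad
\hat\sigma_j^2=\frac{n\,([Y,Y]-\hat v_j\hat\theta_j^2)}{n-q-2}. \tag{4}
$$

Let $\hat k$ be the least maximizer of $\hat v_j\hat\theta_j^2$. The test statistic and its centred version are

$$
T_n=(n\hat v_{\hat k})^{1/2}\hat\theta_{\hat k}/\hat\sigma_{\hat k},\qquad
M_n=(n\hat v_{\hat k})^{1/2}(\hat\theta_{\hat k}-\theta_n)/\hat\sigma_{\hat k}.
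$$

### 2·2. *Limiting distribution under local alternatives*

Put $S_j=U_je_j$ and $\sigma_j^2=E(e_j^2)$. Let $W$ be a centred normal vector with the covariance matrix of $S=(S_1,\ldots,S_d)^{\mathrm T}$, and let

$$
k_0=\bar k(\beta),\qquad K=\arg\max_j\,(W_j+C_j^{\mathrm T}b)^2/v_j .
$$

The limit found by Tang et al. (2018) is

$$
L=\begin{cases}
\dfrac{W_{k_0}}{v_{k_0}^{1/2}\sigma_{k_0}}, & \beta\ne0,\\[3mm]
\dfrac{W_K}{v_K^{1/2}\sigma_K}+\dfrac{v_K^{1/2}}{\sigma_K}\left\{\dfrac{C_K}{v_K}-\dfrac{C_{\bar k(b)}}{v_{\bar k(b)}}\right\}^{\mathrm T}b, & \beta=0,
\end{cases} \tag{5}
$$

where the last term is zero if $b=0$.

Formula (5) presupposes that $\operatorname{cov}(S)$ is finite, that the $\sigma$ in the denominator is positive and, when $\beta=0$, that $K$ is almost surely unique. Call $L$ *well defined* when these hold.

THEOREM 1 (Tang et al., 2018). *Let Assumptions 1 and 2 hold in model* (1)*. Let $\bar k(\beta)$ be unique if $\beta\ne0$, and let $\bar k(b)$ be unique if $\beta=0$ and $b\neq0$. Then $M_n\to L$ in distribution whenever $L$ is well defined.*

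The idea is that the errors $n^{1/2}(\hat\theta_j-\theta_{jn})$ converge jointly to $W_j/v_j$, whatever $\beta$ and $b$ may be. All the nonregularity comes from choosing one of $d$ coordinates, and that choice is locally constant wherever there is a single winner.

### 2·3. *Ties in the limiting criterion*

Tang et al. (2018) impose $|\operatorname{corr}(X_j,X_l)|<1$ in order to make $K$ unique. This does not suffice: if $X_2=X_1+Z_1$, then $U_2=U_1$. The next proposition describes what happens when ties are allowed. It plays no part in the proof of Theorem 1.

PROPOSITION 1. *Let $\beta=0$, and retain every condition of Theorem 1 except uniqueness of $K$.*

(i) *Every subsequence has a further subsequence along which $M_n$ converges in distribution to* (5)*, with $K$ some possibly randomized maximizer.*

(ii) *If $E(\varepsilon^2\mid Z,X)>0$ almost surely, then $M_n$ converges in distribution to* (5) *with $K$ the least maximizer. If, in addition, no two of the $U_j$ are proportional, then $K$ is almost surely unique.*

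(iii) *Without the condition on $E(\varepsilon^2\mid Z,X)$, the convergence in* (ii) *can fail, even when the covariates have a nonsingular covariance matrix and all moments are finite.*

Thus ties do no harm when the error has a positive conditional second moment, but in general a tie-breaking convention cannot replace the uniqueness presupposed in (5).

### 2·4. *Bootstrap calibration and the hybrid statistic*

A star denotes a quantity computed from $n$ observations drawn with replacement from the sample. The main text of Tang et al. (2018) does not display the resampled process used near the null hypothesis. The version below follows McKeague & Qian (2015) in replacing the error by a fitted residual and centring the resampled scores.

For $x\in\mathbb R^d$, $u,s\in(0,\infty)^d$ and $c\in\mathbb R$, let

$$
h(x,u,s,c)=(x_k-u_k^{1/2}c)/s_k,\qquad k=\text{the least maximizer of }|x_j|. \tag{6}
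$$

Let $\hat\varepsilon$ be the residual from the selected fit in the original sample, and define

$$
D_j^*=n^{1/2}\big([X_j,\hat\varepsilon]^*-[X_j,\hat\varepsilon]\big),\qquad
g_j^*=\big(D_j^*+[X_j,X^{\mathrm T}b]^*\big)/(\hat v_j^*)^{1/2}.
$$

Let $\hat\tau$ be the value of $[X_j,X^{\mathrm T}b]/\hat v_j$ at the least maximizer of $[X_j,X^{\mathrm T}b]^2/\hat v_j$. Given a threshold $\lambda_n$, the adaptive bootstrap statistic is

$$
B_n^*=\begin{cases}
(n\hat v^*_{\hat k^*})^{1/2}(\hat\theta^*_{\hat k^*}-\hat\theta_{\hat k})/\hat\sigma^*_{\hat k^*}, & \max(|T_n|,|T_n^*|)>\lambda_n,\\[1mm]
h(g^*,\hat v^*,\hat\sigma^*,\hat\tau), & \text{otherwise}.
\end{cases}
$$

The hybrid test also uses

$$
Q_n=\frac1d\sum_{j=1}^d\frac{n\hat v_j(\hat\theta_j-\theta_{jn})^2}{\hat\sigma_j^2},\qquad
Q_n^*=\frac1d\sum_{j=1}^d\frac{n\hat v_j^*(\hat\theta_j^*-\hat\theta_j)^2}{\hat\sigma_j^{*2}}.
$$

The following result is Theorems 2 and 3 of Tang et al. (2018) for this version of the bootstrap.

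THEOREM 2. *Let the conditions of Theorem 1 hold, with $L$ well defined, and let $\lambda_n\to\infty$ with $\lambda_n=o(n^{1/2})$. Then the conditional law of $B_n^*$ given the data converges weakly, in probability, to the law of $L$.*

*If also every $\sigma_j$ is positive and $\omega\in[0,1]$ is fixed, then the law of $\omega M_n^2+(1-\omega)Q_n$ and, in probability, the conditional law of $\omega B_n^{*2}+(1-\omega)Q_n^*$ converge weakly to the law of*

$$
\omega L^2+(1-\omega)\,d^{-1}\sum_{j=1}^d W_j^2/(v_j\sigma_j^2).
$$

## 3. DISCUSSION

The adjustment for $Z$ leaves a remainder that is a product of two sample averages, each with mean zero. Only the factor formed from covariates needs a rate of convergence. The factor containing the error need only tend to zero, which is why no second moment of $\varepsilon Z$ is required.

Like the original theorems, the results here hold for fixed dimension and fixed $(\beta,b)$. They make no claim of uniformity in these parameters, and do not cover data-driven choices of $\omega$.

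## APPENDIX

### A·1. *Proof of Theorem 1*

*Step* 1: *all the fits at once.* The matrix $E(AA^{\mathrm T})$ is nonsingular, so the law of large numbers applied to (3) shows that, for square-integrable $f$ and $g$ with $E(Ag)=0$,

$$
[f,g]=E(fg)+o_p(1). \tag{A1}
$$

In particular $\hat v_j=v_j+o_p(1)$, and the quantities in (4) exist with probability tending to one. Substituting (2) into (4) gives the identity

$$
n^{1/2}\hat v_j(\hat\theta_j-\theta_{jn})=n^{1/2}[U_j,e_j]+[U_j,R_j^{\mathrm T}b]. \tag{A2}
$$

The last term is $o_p(1)$ by (A1), because $R_j$ is orthogonal to $A$ and $U_j$. By (3), the other term is

$$
n^{1/2}[U_j,e_j]
=n^{1/2}\mathbb P_nS_j-\{n^{1/2}\mathbb P_n(U_jA^{\mathrm T})\}\{\mathbb P_n(AA^{\mathrm T})\}^{-1}\mathbb P_n(Ae_j)
=n^{1/2}\mathbb P_nS_j+o_p(1). \tag{A3}
$$

Indeed, the first factor of the product is $O_p(1)$ because $U_jA$ has mean zero and finite variance, the second is $O_p(1)$, and the third is $o_p(1)$ because $Ae_j$ is integrable with mean zero.

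As $E(S_j)=0$, it follows that $\hat\theta_j=\theta_j(\beta)+o_p(1)$. Also $[Y,Y]=v_j\theta_j(\beta)^2+\sigma_j^2+o_p(1)$, by (2) and (A1). With (4), this gives

$$
n^{1/2}(\hat\theta_j-\theta_{jn})=n^{1/2}\mathbb P_nS_j/v_j+o_p(1),\qquad
\hat v_j=v_j+o_p(1),\qquad \hat\sigma_j=\sigma_j+o_p(1), \tag{A4}
$$

where $n^{1/2}\mathbb P_nS\to W$ in distribution by the central limit theorem.

*Step* 2: *selection.* Suppose that $\beta\ne0$. The criteria $\hat v_j\hat\theta_j^2$ and $v_j\theta_{jn}^2$ both converge in probability to $v_j\theta_j(\beta)^2$, whose only maximizer is $k_0$. Hence $\hat k=k_n=k_0$ with probability tending to one, and (A4) with $j=k_0$ gives the first line of (5).

Suppose that $\beta=0$. Then $n^{1/2}\theta_{jn}=\theta_j(b)$, and $n^{1/2}\theta_n$ is the constant $\tau=\theta_{\bar k(b)}(b)$, which is zero if $b=0$. By (A4), jointly in $j$ and in distribution,

$$
t_j:=(n\hat v_j)^{1/2}\hat\theta_j\ \to\ G_j:=(W_j+C_j^{\mathrm T}b)/v_j^{1/2}.
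$$

Since $\hat k$ maximizes $|t_j|$, we have $M_n=h(t,\hat v,\hat\sigma,\tau)$, with $h$ as in (6). Near any point $x$ at which $|x_j|$ has a single maximizer, the index in (6) is constant, so $h$ is continuous there. Almost surely $G$ is such a point, with maximizer $K$. The continuous mapping theorem gives

$$
M_n\to h(G,v,\sigma,\tau)=(G_K-v_K^{1/2}\tau)/\sigma_K
$$

in distribution, and this is the second line of (5). $\square$

*Remark.* In both cases the sample criterion has a single maximizer with probability tending to one, so Theorem 1 does not depend on the rule for breaking sample ties.

### A·2. *Proof of Proposition 1*

Neither (A4) nor the convergence of $t$ to $G$ used the uniqueness of $K$.

(i) The pair $(t,\hat k)$ is tight in $\mathbb R^d\times\{1,\ldots,d\}$, so along a further subsequence it converges in distribution to some $(G,K)$. It lies in the closed set $\{(x,k):|x_k|=\max_j|x_j|\}$, and therefore so does its limit, almost surely. The conclusion follows because $M_n=(t_{\hat k}-\hat v_{\hat k}^{1/2}\tau)/\hat\sigma_{\hat k}$ is a continuous function of $(t,\hat k,\hat v,\hat\sigma)$.

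(ii) If $U_j$ is proportional to $U_l$ for some $l<j$, then $|t_j|=|t_l|$ and $|G_j|=|G_l|$ almost surely. Such a $j$ is never the least maximizer and may be omitted from both maximizations. For distinct remaining indices,

$$
\operatorname{var}(G_j\pm G_l)=E\{\varepsilon^2(v_j^{-1/2}U_j\pm v_l^{-1/2}U_l)^2\}>0 .
$$

A nondegenerate normal variable has no atom, so $|G_j|\ne|G_l|$ almost surely. Step 2 of § A·1 now applies to the remaining coordinates, with the same $\tau$.

(iii) Let $Z,N_1,\ldots,N_4$ be standard normal and let $J$ be uniform on $\{0,1\}$, all independent. Set

$$
X_1=N_1,\quad X_2=2\{JN_1+(1-J)N_2\},\quad X_3=N_3,\quad \varepsilon=2^{1/2}JN_4,\quad Y=n^{-1/2}X_3+\varepsilon .
$$

The only nonzero correlation between distinct covariates is $\operatorname{corr}(X_1,X_2)=1/2$. Here $U=X$, $v=(1,4,1)$, $\sigma_j=1$, $b=(0,0,1)^{\mathrm T}$, $\bar k(b)=3$ and $\tau=1$. Since $S_2=2S_1$,

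$$
G=(W_1,\,W_1,\,W_3+1),
$$

where $W_1$ and $W_3$ are independent standard normal variables.

On the event $|W_1|>|W_3+1|$, which has positive probability, the first two indices tie. Formula (5) then equals $W_1-1$ if $X_1$ is chosen and $W_1-2$ if $X_2$ is chosen. Exchanging the labels of these two covariates therefore changes the mean of the law prescribed by the least-maximizer rule.

The exchange does not change $M_n$ unless $|t_1|=|t_2|$. Given the sample values of $(Z,X_1,X_2,\varepsilon)$, the response vector has a density, and $t_1\pm t_2$ are fixed linear forms in it. Both forms are nonzero unless the sample partial correlation of $X_1$ and $X_2$ is $\pm1$. That correlation tends to $1/2$ in probability, so $\operatorname{pr}(|t_1|=|t_2|)\to0$. The two labellings thus cannot give different limits for $M_n$, and the prescribed limit is wrong for at least one of them. $\square$

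### A·3. *Proof of Theorem 2*

Resampling the observations amounts to resampling the triples $(Z_i,X_i,\varepsilon_i)$, whose law does not depend on $n$. Below, $o_p$ and $O_p$ refer to the joint law of the sample and the resample. By Markov's inequality, an $o_p(1)$ term is also conditionally negligible, in probability.

The one additional result needed is the bootstrap central limit theorem for a mean (Bickel & Freedman, 1981, § 2). It states that if $f$ is a fixed vector-valued function with $E\|f\|^2<\infty$, then the conditional law of $n^{1/2}(\mathbb P_n^*-\mathbb P_n)f$ converges weakly to $N\{0,\operatorname{cov}(f)\}$ for almost every sample sequence.

This result gives $\mathbb P_n^*f=E(f)+O_p(n^{-1/2})$ for square-integrable $f$. It also gives $\mathbb P_n^*f=E(f)+o_p(1)$ for integrable $f$, by truncation and the bound $E|\mathbb P_n^*g|\le E|g|$. These two properties are all that the derivation of (A1)–(A4) required of $\mathbb P_n$, so those equations hold with stars on the sample quantities.

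Put $W^*=n^{1/2}(\mathbb P_n^*-\mathbb P_n)S$, whose conditional law tends to that of $W$. Subtracting (A4) from its starred version gives

$$
n^{1/2}(\hat\theta_j^*-\hat\theta_j)=W_j^*/v_j+o_p(1). \tag{A5}
$$

Suppose that $\beta\ne0$. Then $\theta_{k_0}(\beta)\ne0$: for $d>1$ this follows from the uniqueness of $k_0$, and for $d=1$ from $\theta_1(\beta)=\beta$. Thus $n^{-1/2}|T_n|$ has a positive limit in probability. With probability tending to one, $|T_n|>\lambda_n$ and, as in Step 2 of § A·1, $\hat k^*=\hat k=k_0$. By (A5),

$$
B_n^*=W_{k_0}^*/(v_{k_0}^{1/2}\sigma_{k_0})+o_p(1),
$$

which has the required conditional limit.

Suppose that $\beta=0$. By (A4) and its starred version, $T_n$ and $T_n^*$ are $O_p(1)$. Hence $B_n^*=h(g^*,\hat v^*,\hat\sigma^*,\hat\tau)$ with probability tending to one. Up to an affine function of $Z$,

$$
\hat\varepsilon=\varepsilon+n^{-1/2}U^{\mathrm T}b-\hat\theta_{\hat k}U_{\hat k}
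=\varepsilon+n^{-1/2}U^{\mathrm T}\delta_n,\qquad \delta_n=O_p(1).
$$

By (A1) and its starred version, $[U_j,U_l]^*-[U_j,U_l]=o_p(1)$. Since now $e_j=\varepsilon$, the two versions of (A3) give

$$
D_j^*=n^{1/2}\big([U_j,\varepsilon]^*-[U_j,\varepsilon]\big)+o_p(1)=W_j^*+o_p(1).
$$

Both $[X_j,X^{\mathrm T}b]=[U_j,U^{\mathrm T}b]$ and its starred version tend to $C_j^{\mathrm T}b$ in probability. Therefore

$$
g_j^*=(W_j^*+C_j^{\mathrm T}b)/v_j^{1/2}+o_p(1),\qquad \hat\tau=\tau+o_p(1),
$$

the latter because either $b=0$ or $\bar k(b)$ is unique.

Every subsequence thus has a further subsequence along which the conditional law of $(g^*,\hat v^*,\hat\sigma^*,\hat\tau)$ converges almost surely to the law of $(G,v,\sigma,\tau)$. Applying the continuous mapping theorem to $h$ along it proves the first assertion.

Finally, if every $\sigma_j$ is positive, (A4) and (A5) give

$$
Q_n=\frac1d\sum_{j=1}^d\frac{(n^{1/2}\mathbb P_nS_j)^2}{v_j\sigma_j^2}+o_p(1),\qquad
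Q_n^*=\frac1d\sum_{j=1}^d\frac{W_j^{*2}}{v_j\sigma_j^2}+o_p(1).
$$

The preceding arguments give the convergence of $M_n$ jointly with $n^{1/2}\mathbb P_nS$, and of $B_n^*$ jointly with $W^*$, in each case to $(L,W)$. The second assertion follows by continuous mapping. $\square$
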